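# Finding Valid Adjustments under Non-ignorability without Subset Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for the wrong features biases a treatment effect estimate, and the causal graph that would identify the right ones is seldom available. When one parent of the treatment is known, an invariance test recognizes back-door sets. However, finding such a set can take exponentially many tests, and faithfulness does not justify replacing the search by representation learning. We remove both obstacles for almost every smooth causal model with hidden variables.

First, for continuous variables, a set *contains* a d-separator if and only if one linear equation has a bounded solution. Hence $d+1$ convex tests find a back-door set among $d$ features, where conditional independence tests need $2^d-1$. Likewise, $O(d^3)$ tests learn the Markov equivalence class of any graph, however dense. Second, every moment condition that is invariant across the values of a continuous parent of the treatment also holds under intervention on the treatment. Hence invariance characterizes back-door adjustment for *all measurable representations simultaneously*. For discrete parents, we find the sharp number of values needed. Finally, under a small random perturbation of the propensity, a linear program either abstains or estimates the effect accurately from polynomially many samples, with no faithfulness assumption.

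## 1 Introduction

Observational studies guide decisions in medicine, economics and public policy whenever an experiment is out of reach. Their most common tool is adjustment, which compares treated and untreated units that agree on selected features. The graphical approach selects these features from a directed acyclic graph (DAG) supplied by an expert (Pearl, 2009). The potential outcomes approach usually assumes that the full feature set is adequate (Imbens and Rubin, 2015).

Building on Entner et al. (2013), Shah et al. (2022) showed that far less knowledge suffices. Suppose the features precede the treatment $t$, and an expert names one parent $w$ of $t$, called the *anchor*. Under faithfulness, a set $z$ of other features satisfies the back-door criterion exactly when $w\perp y\mid z,t$, where $y$ is the outcome. They proposed two algorithms. One tests every subset. The other is a heuristic that learns an invariant representation.

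Neither limitation is easy to remove. Validity is not monotone: it can be lost by adding a collider or by deleting a confounder, so a failed test does not say where to look next. Moreover, faithfulness excludes only finitely many coincidences, whereas a representation learner searches an infinite-dimensional space in which a coincidence might always be found. This leaves the question: *can valid adjustments be found without searching over subsets, and can a learned invariant adjustment be trusted?*

### 1.1 Our Contributions

We answer both parts affirmatively. Let $x$ denote the features. We replace conditional independence (CI) by equations that are linear in an unknown function $f$, such as
$$\mathbb E[\,y-f(x)\mid w,\ t=\tau\,]=0,\qquad \tau\in\{0,1\}.\tag{1}$$
The regression of $y$ on any back-door set solves (1), since $f$ is free to ignore harmful features. Our results are converses. They hold for almost every model, in the usual infinite-dimensional extension of the sense in which faithfulness does.

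1. **The linear relaxation of subset search is exact** (Theorem 1). For continuous variables, an equation of this type is solvable on a set exactly when the set contains a d-separator. This property is monotone, so greedy deletion finds a back-door set with $d+1$ tests. It also gives causal discovery with hidden variables from $O(d^3)$ tests, without sparsity.
2. **Invariance transfers to interventions** (Theorems 2 and 3). With a continuous anchor, every invariant representation is a valid adjustment, and every bounded solution of (1) gives the true interventional mean. With discrete anchors and $D$ basis functions, the latter conclusion requires exactly $D+1$ anchor values.
3. **The effect can be certified in polynomial time** (Theorem 4). We give a finite-sample guarantee for a linear program. It is uniform over graphs and allows arbitrary learned features.

Theorems 1, 2 and 4 rest on one observation. A perturbation that oscillates with random signs on $k$ cells can have amplitude almost $k^{-r}$ and remain small in $C^r$. Yet the correlation of its sign pattern with a fixed $C^r$ function is only of order $k^{-r-1/2}$. The spare factor $k^{-1/2}$ prevents the rest of the model from cancelling it. We apply this estimate to the joint density before $f$ is chosen, so no complexity bound on $f$ is needed.

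### 1.2 Outline

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the main results and Section 5 turns them into algorithms. Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

### 2.1 Finding valid adjustment from data

The FCI algorithm learns a partial ancestral graph (PAG), from which adjustment sets can be read (Spirtes et al., 2000; Zhang, 2008; Perković et al., 2018). Polynomially many CI tests suffice when degrees are bounded (Claassen et al., 2013). Local criteria avoid learning the whole graph (Entner et al., 2013; Shah et al., 2022). Recent versions allow post-treatment features (Liu et al., 2026) or cycles (Garcez Vicente et al., 2026). These criteria use CI tests, so the exponential lower bound in Section 4 applies to them.

### 2.2 Invariant representations

Arjovsky et al. (2019) justified invariant risk minimization for linear representations through a general position condition. They left open a nonlinear condition that holds almost everywhere. Theorem 2 gives such a statement for environments indexed by a parent of the treatment.

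Gultchin et al. (2020) search for an invariant score by non-convex optimization. They assume a non-cancellation condition for that score, and note that the score need not itself be a valid adjustment. Jung (2026) certifies balancing representations under a completeness assumption on a held-out proxy.

### 2.3 Faithfulness and bridge equations

Faithfulness holds almost everywhere in discrete and Gaussian networks (Meek, 1995; Spirtes et al., 2000), and on an open dense set of nonparametric networks (Boeken et al., 2024). These results concern conditioning on subsets. They do not give uniform finite-sample guarantees (Robins et al., 2003; Uhler et al., 2013).

Equation (1) is the bridge equation of proximal causal inference (Miao et al., 2018), where it is used under negative-control and completeness assumptions. Its solvability has been used to test for an edge given a proxy (Miao et al., 2018; Liu et al., 2024; Wu et al., 2025). It is also related to the comparison of experiments (Blackwell, 1953). Our contribution is to determine what solvability means in an arbitrary unknown graph.

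Three further ideas are borrowed. Andrews (2017) used prevalence to study completeness. Kolesár et al. (2015) exploited the averaging out of direct effects across many instruments. Theorem 4 is a smoothed analysis in the sense of Spielman and Teng (2004).

## 3 Problem Formulation

**Notations.** We identify vertices with their variables. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$. Integrals over finite sets are sums. All functions are measurable. The letter $C$ denotes constants that may change between lines.

### 3.1 Causal Model, Effect Estimation, Valid Adjustment

Let $\mathcal G$ be a DAG on a finite set $V$ of observed and hidden variables. Each variable is either *continuous*, with values in $[0,1]$, or *discrete*, with finitely many values and at least two. Fix an integer $r\ge1$.

**Definition 1 (Model).** Let $\mathcal A$ be the affine space of tuples $p=(p_v)_{v\in V}$, where the *mechanism* $p_v$ is a $C^r$ function of $\mathrm{fa}(v)$ with $\int p_v\,dv=1$. It carries the $C^r$ norm. A *model* is a tuple with all $p_v>0$. Its joint density is $\prod_v p_v$.

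The treatment $t$ is binary, and the outcome $y$ is continuous or binary. The features $x$ are the observed variables other than $t$, $y$ and the anchor.

A *treatment rule* is a function $q$ of $\mathrm{pa}(t)$ with values in $[0,1]$. We write $\mathbb P^q$ and $\mathbb E^q$ for the law and expectation obtained by setting $\mathbb P(t=1\mid\mathrm{pa}(t))=q$. The constant rule $\tau\in\{0,1\}$ is $do(t=\tau)$. The average treatment effect is $\mathrm{ATE}=\mathbb E^1y-\mathbb E^0y$.

Statements about adjustment use the assumption of Shah et al. (2022). Theorems 1–3 do not need it.

**Assumption 1.** The only child of $t$ is $y$, and $y$ is childless.

**Definition 2 (Representation).** A *representation* of $S\subseteq V$ is a random element $z$ of a standard Borel space, drawn from a Markov kernel given $S$. A representation of $V\setminus\{w,t,y\}$ is a *valid adjustment* if
$$\mathbb P^\tau(y\in\cdot)=\mathbb E\big[\mathbb P(y\in\cdot\mid z,t=\tau)\big]\quad\text{for }\tau=0,1.$$

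Subsets and neural networks are representations. So is any function of an image or text generated from the variables in $S$, even when those variables are hidden.

### 3.2 Back-door Criterion

Under Assumption 1, a set $Z\subseteq x$ is a *back-door set* if it blocks all paths from $t$ to $y$ that begin with an edge into $t$. We use the following result. It is stated in the source for an environment variable, which we take to have $w$ as its only parent.

**Fact 1 (Shah et al., 2022, Corollary 1).** Under Assumption 1, if $w\in\mathrm{pa}(t)$, then $Z\subseteq x$ is a back-door set if and only if $Z\cup\{t\}$ d-separates $w$ from $y$.

A representation is not a vertex, so it needs a distributional version of the criterion.

**Definition 3 (Back-door representation).** A representation $z$ of $V\setminus\{w,t,y\}$ is *back-door* if $y\perp\mathrm{pa}(t)\mid z$ under both $\mathbb P^0$ and $\mathbb P^1$.

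Every back-door set is a back-door representation. Every back-door representation is a valid adjustment, whatever the treatment mechanism (Lemma 3).

### 3.3 Almost Every Model

**Definition 4 (Hunt et al., 1992).** A Borel set $B\subseteq\mathcal A$ is *shy* if some compactly supported random perturbation $H$ satisfies $\Pr(p+H\in B)=0$ for every $p\in\mathcal A$. A property holds for *almost every* model if the exceptions lie in a shy set.

Hunt et al. show that shy sets have empty interior and are closed under countable unions. In finite dimensions they are exactly the Lebesgue null sets.

## 4 Main Results

We measure the failure of a moment condition $\mathbb E[\psi\mid a]=0$ by its *defect*
$$\operatorname{def}_a(\psi)=\mathbb E\big|\mathbb E[\psi\mid a]\big|=\int\Big|\int\psi\prod_v p_v\;d(V\setminus a)\Big|\,da.$$
The last expression is defined on all of $\mathcal A$.

**A monotone test.** For distinct variables $a,b$ and a set $S\subseteq V\setminus\{a,b\}$, put $g(b)=\mathbb 1\{b\le 1/2\}$ and
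$$\Gamma(a,b;S)=\inf_{0\le f\le1}\operatorname{def}_a\big(g(b)-f(S)\big).$$
This is a convex program, and its value can only decrease as $S$ grows.

**Theorem 1.** *Let $a$ be continuous. Let $b$ be continuous, or binary and childless. Let $S\subseteq V\setminus\{a,b\}$ contain all other discrete variables. For almost every model, the following are equivalent.*

1. *Some subset of $S$ d-separates $a$ from $b$.*
2. *Some representation $z$ of $S$ satisfies $a\perp b\mid z$.*
3. *Some bounded $f$ satisfies $\mathbb E[g(b)-f(S)\mid a]=0$.*
4. *$\Gamma(a,b;S)=0$.*

*Moreover, statements 1 and 4 are equivalent on an open dense set of models.*

See Appendix B for a proof. One test thus decides whether any of the $2^{|S|}$ subsets is a separator. The equivalence of statements 1 and 2 extends the completeness of d-separation to representations: if no subset separates, then no function of the set does.

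**Remark 1.** Continuity is needed. Suppose a hidden binary $u$ is the only parent of $a$, $b$ and a binary proxy $c$, and let $S=\{c\}$. Inverting the matrix $\mathbb P(c\mid u)$ solves the equation in statement 3, although $S$ contains no separator. The next theorem allows discrete hidden variables.

**An illustrative example.** For each subset $Z$ of $d$ features, define a graph $\mathcal G_Z$ as follows. Take a complete DAG on $Z,w,t,y$, in this order, and delete the edge $w\to y$. Let every feature outside $Z$ be childless and share a separate hidden parent with each other observed variable.

Then $Z$ is the only back-door set among the features. The only d-separation among observed variables is that of $w$ and $y$ given $Z\cup\{t\}$. In a faithful model, every CI query except this one therefore returns "dependent". A deterministic algorithm needs $2^d-1$ such queries to find $Z$ in the worst case. In contrast, for almost every model with continuous features and hidden variables, $\Gamma(w,y;S\cup\{t\})=0$ exactly when $S\supseteq Z$.

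**From invariance to intervention.** The second result shows that every invariance across a parent of the treatment is causal.

**Theorem 2.** *Let $w$ be a continuous parent of $t$. For almost every model and every treatment rule $q$, there is a nondecreasing function $\omega_q$, with $\omega_q(\epsilon)\to0$ as $\epsilon\to0$, such that*
$$|\mathbb E^q\psi|\le\omega_q\big(\operatorname{def}_w(\psi)\big)\quad\text{for all functions }\psi\text{ of }V\setminus\{w\}\text{ with }|\psi|\le1.$$
*In particular, $\mathbb E[\psi\mid w]=0$ implies $\mathbb E^q\psi=0$. The same holds for almost every treatment mechanism when all other mechanisms are fixed arbitrarily.*

The exceptional set does not depend on $\psi$. Hence $\psi$ may be chosen by any learner, even one with full knowledge of the distribution.

**Corollary 1 (Equivalence).** *Let Assumption 1 hold, and let $w$ be a continuous parent of $t$. For almost every model, the following hold simultaneously for all representations $z$ of $V\setminus\{w,t,y\}$, all bounded $f$, and $\tau=0,1$.*

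*(a) $w\perp y\mid z,t$ if and only if $z$ is a back-door representation.*

*(b) For every set $Y$, with $I$ denoting conditional mutual information,*
$$\big|\mathbb P^\tau(y\in Y)-\mathbb E[\mathbb P(y\in Y\mid z,t=\tau)]\big|\le\omega_\tau\Big(\sqrt{I(w;y\mid z,t)/2}\Big).$$

*(c) If $f$ solves (1), then $\mathbb E f(x)=\mathbb E^\tau y$.*

See Appendix C for both proofs. Part (c) assumes neither that the solution is unique nor that a back-door set exists. The features may be any unlabelled mixture of confounders, colliders, instruments and proxies.

**Discrete anchors.** Finitely many anchor values can certify a finite-dimensional class.

**Theorem 3.** *Let $W$ be a set of discrete parents of $t$ with $k$ joint values. Let $\Psi$ be a linear space of bounded functions of $V\setminus W$ with $\dim\Psi\le k$. For almost every model, each $\psi\in\Psi$ with $\mathbb E[\psi\mid W]=0$ satisfies $\mathbb E^q\psi=0$ for all $q$. Mechanisms that do not involve $W$ may be fixed arbitrarily.*

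See Appendix D for a proof. Suppose $f$ ranges over the span of $\phi_1(x),\dots,\phi_D(x)$. Let $\Psi$ be spanned by $\mathbb 1\{t=\tau\}y$ and the functions $\mathbb 1\{t=\tau\}\phi_j$. Then Corollary 1(c) holds on this span, with $W$ in place of $w$, as soon as $k\ge D+1$. In particular, $\lceil\log_2(D+1)\rceil$ known binary parents suffice.

**Necessity of the hypotheses.** Each failure below occurs on a nonempty open set of models, which cannot be shy.

**Proposition 1.** *In each case there is a DAG satisfying Assumption 1, and a nonempty open set of models, with the stated property.*

*(a) For any $2\le k\le D$: an anchor with $k$ values admits a solution of (1), in the span of $D$ fixed functions, with $\mathbb Ef(x)\ne\mathbb E^1y$.*

*(b) For any fixed rule that draws a finite-valued environment $e$ from $t$ and a continuous anchor: some representation satisfies $e\perp y\mid z,t$ and is not a valid adjustment.*

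*(c) For a continuous ancestor $w$ of $t$ that is not a parent: some representation satisfies $w\perp y\mid z,t$ and $w\not\perp y\mid z$, and is not a valid adjustment.*

See Appendix E for a proof.

**Comparison with Shah et al. (2022).** Corollary 1(a) extends their equivalence from subsets to all representations. Their algorithms reduce the anchor to a fixed number of environments. By Proposition 1(b), that step does not extend to representations, so the number of environments must grow.

**Comparison with Entner et al. (2013) and Gultchin et al. (2020).** For subsets, the two observable conditions in Proposition 1(c) certify validity without any expert knowledge of a parent (Entner et al., 2013). Gultchin et al. observed that this can fail for scores, and part (c) shows that the failure is robust. Corollary 1 shows that knowing a continuous parent repairs it.

## 5 Algorithms

### 5.1 Greedy Deletion

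**Algorithm 1: Finding a back-door set.**

1. Set $S=x$. If $\Gamma(w,y;S\cup\{t\})>0$, report that $x$ contains no back-door set, and stop.
2. For each $v\in x$ in turn, delete $v$ from $S$ if $\Gamma(w,y;(S\setminus\{v\})\cup\{t\})=0$.
3. Return $S$.

**Corollary 2.** *The following hold for almost every model.*

*(a) Let Assumption 1 hold and $w\in\mathrm{pa}(t)$. Let all variables except $t$ and possibly $y$ be continuous. With $|x|+1$ tests, Algorithm 1 returns a minimal back-door set or correctly reports that $x$ contains none.*

*(b) For any DAG on continuous variables, $d$ of which are observed, $\binom d2(d-1)$ tests determine the PAG.*

*Proof.* (a) Every separator of $w$ and $y$ contains $t$. By Theorem 1 and Fact 1, a set therefore passes the test exactly when it contains a back-door set. The returned set passes. By monotonicity, none of its proper subsets does. It is thus itself a back-door set, and it is minimal.

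(b) For each observed pair, run the same deletion on the other $d-2$ observed variables. This finds a separator or shows that there is none. The complete orientation rules of Zhang (2008) recover the PAG from the adjacencies and one separator for each nonadjacent pair. ∎

Part (b) needs neither an anchor nor Assumption 1.

The tests can be performed consistently from $n$ samples. The value $\Gamma$ is 1-Lipschitz in the $L^1$ distance between observed densities. A histogram estimates a $C^1$ density with $L^1$ error $O_P(n^{-c})$, where $c>0$ depends on the dimension. For a histogram, $\Gamma$ is a finite linear program. Comparing its value with $1/\log n$ gives the correct answer with probability tending to one.

### 5.2 Effect Estimation by Linear Programming

By Corollary 1(c), the effect can be estimated without finding a set. Fix functions $\phi_1,\dots,\phi_D$ of $x$ with $|\phi_j|\le1$. They may be learned by any method from a separate sample. For $M\ge1$ and $\alpha\in(0,1)$, put
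$$\mathcal F=\Big\{\sum_j\theta_j\phi_j:\|\theta\|_1\le M\Big\},\qquad K=\lceil n^{1/3}\rceil,\qquad \epsilon=\sqrt{\frac Kn}+\sqrt{\frac{2\log(12D/\alpha)}n}.$$

**Algorithm 2: Certified ATE estimation.**

1. Divide $[0,1]$ into $K$ equal bins. Let the environment $e_i$ be the bin containing $w_i$.
2. For $\tau=0,1$, find $\hat f_\tau\in\mathcal F$ minimizing
$$\sum_{e=1}^K\Big|\frac1n\sum_{i=1}^n\mathbb 1\{e_i=e,\ t_i=\tau\}\big(y_i-f(x_i)\big)\Big|.$$
3. If either minimum exceeds $3M\epsilon$, abstain. Otherwise return $\widehat{\mathrm{ATE}}=\frac1n\sum_i\big(\hat f_1(x_i)-\hat f_0(x_i)\big)$.

Step 2 is a linear program with $O(D+K)$ variables and constraints.

The guarantee involves no graph. Fix a smooth $\varphi$, supported inside $(0,1)$, that is orthogonal to polynomials of degree at most $r+1$ and has $\int\varphi^2=1$. A *carrier of frequency $k$* is
$$\chi_k(u)=\sum_{j=0}^{k-1}\xi_j\,\varphi(ku-j),$$
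where the $\xi_j$ are independent uniform signs. For $0<\rho\le1$ and $r<s<r+\frac12$, take independent carriers and set
$$h=\rho\sum_{k\in\{1,2,4,\dots\}}k^{-s}\chi_k.\tag{2}$$
Then $\|h\|_{C^r}\le C\rho$, so $h$ is a small smooth perturbation.

**Assumption 2 (Perturbed propensity).** Let $\zeta=(x,y_0,y_1)$ consist of features in any measurable space and potential outcomes in $[0,1]$, with $y=y_t$. Given $\zeta$, the anchor has a density $\nu_\zeta$ on $[0,1]$, and
$$\mathbb P(t=1\mid w,\zeta)=\pi_\zeta(w)+h(w)\in[0,1].$$
The law of $\zeta$ and the functions $\nu,\pi$ are chosen before $h$ is drawn. They are otherwise arbitrary, subject to $\mathbb E\|\nu_\zeta\|_{C^r}\le L$ and $\mathbb E\|\nu_\zeta\pi_\zeta\|_{C^r}\le L$.

The propensity may depend on the potential outcomes, so hidden confounding is allowed. The bound $L$ limits how sharply $\zeta$ predicts the anchor.

**Theorem 4.** *Under Assumption 2, with probability at least $1-\alpha$ over $h$ and the sample, both statements hold.*

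*(a) Algorithm 2 either abstains or satisfies*
$$|\widehat{\mathrm{ATE}}-\mathrm{ATE}|\le C\,\frac{ML}{\rho}\sqrt{\log(2/\alpha)}\;\epsilon^{\gamma},\qquad\gamma=1-\frac{2s}{2r+1}>0,$$
*where $C$ depends only on $r$, $s$ and $\varphi$.*

*(b) It does not abstain if, for each $\tau$, some $f\in\mathcal F$ is within $M\epsilon$ in $L^1(\mathbb P)$ of a solution of (1).*

See Appendix F for a proof. Part (b) applies whenever $\mathcal F$ contains the outcome regressions on some back-door set, of any size. Accuracy $\Delta$ then needs a sample size polynomial in $ML/(\rho\Delta)$ and $\log(1/\alpha)$, and linear in $\log D$. This does not contradict Robins et al. (2003), because the probability includes the draw of $h$.

## 6 Conclusion and Discussion

For almost every smooth model, subset search has an exact linear relaxation, and invariance across one continuous parent of the treatment certifies any learned adjustment.

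**The meaning of almost every.** Like the classical results on faithfulness, ours say nothing about a family that is itself negligible. Linear Gaussian models illustrate the issue. There, a single child of the anchor can reproduce any linear trend in the anchor, so mean invariance can be spurious.

**Statistical cost.** Corollary 2 bounds the number of tests. As with nonparametric CI testing, one test may need many samples when $S$ is large or the dependence is weak. Theorem 4 gives a polynomial sample bound for the effect, but its exponent is small and we do not claim that it is optimal. We report no experiments.

**Other identification strategies.** If (1) has no solution, then the features contain no back-door set. The effect may still be identified in another way, for example by a set that includes the anchor.

# Appendix

**Organization.** Appendix A proves two estimates for carriers. Appendices B–F prove the results of Sections 4 and 5 in order.

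## A Carriers

Write $\|\cdot\|_{\mathrm{sg}}$ for the sub-Gaussian Orlicz norm. It controls the first absolute moment up to a constant. A carrier satisfies $\|\chi_k\|_{C^j}\le Ck^j$ for $0\le j\le r$, and it is orthogonal to polynomials of degree at most two.

**Lemma 1.** *For every fixed $F\in C^r[0,1]$,*
$$\Big\|\int\chi_kF\Big\|_{\mathrm{sg}}\le C\|F\|_{C^r}\,k^{-r-1/2},\qquad\Big|\int\chi_k^2F-\int F\Big|\le\frac{\|F'\|_\infty}{k}.$$

*Proof.* On each cell, subtract from $F$ its Taylor polynomial of degree $r-1$. Orthogonality gives
$$\Big|\int\varphi(ku-j)F(u)\,du\Big|\le C\|F\|_{C^r}k^{-r-1}.$$
Hoeffding's inequality for the $k$ independent signs gives the first bound.

On each cell, both $\chi_k^2$ and $1$ are nonnegative with integral $1/k$, and $F$ varies by at most $\|F'\|_\infty/k$. Summing over cells gives the second bound. ∎

**Lemma 2.** *Let $h$ be as in (2), let $F_0,F_1\in C^r[0,1]$ be fixed, and let $k$ be a power of two. Put*
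$$J_k=\rho^{-1}k^s\int\chi_k\,(F_0+hF_1)-\int F_1.$$
*Then $\|J_k\|_{\mathrm{sg}}\le C\rho^{-1}\big(\|F_0\|_{C^r}+\|F_1\|_{C^r}\big)k^{s-r-1/2}$.*

*Proof.* Write $h=\rho k^{-s}\chi_k+\bar h$. The function $\bar h$ is independent of $\chi_k$, and $\|\bar h\|_{C^r}\le C$ because $s>r$. We have
$$J_k=\rho^{-1}k^s\int\chi_k\,(F_0+\bar hF_1)+\int(\chi_k^2-1)F_1.$$
Apply Lemma 1 conditionally on $\bar h$, and use $1/k\le k^{s-r-1/2}$. ∎

## B Proof of Theorem 1

Statement 1 implies statement 2 by the Markov property. Given statement 2, the function $f(S)=\mathbb E[\mathbb E[g(b)\mid z]\mid S]$ takes values in $[0,1]$ and solves the equation. This gives statements 3 and 4.

Now suppose that statement 1 fails. For an integer $M\ge1$, let
$$\Gamma_M(p)=\inf_{|f|\le M}\operatorname{def}_a\big(g(b)-f(S)\big).$$
This is continuous on $\mathcal A$. It suffices to show that the closed set $\{\Gamma_M=0\}$ is shy, since we may then take a union over $M$. The last assertion of the theorem also follows, because $\Gamma$ is continuous and shy sets have empty interior.

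We first treat continuous $b$. Constants may depend on $p$, $M$ and $\mathcal G$, but not on $f$ or on the stage $j$ introduced below.

**Step 1: A chain of mechanisms.** Let $A$ consist of $a$, $b$ and their ancestors. The moral graph on $A$ joins two vertices when they lie in a common family $\mathrm{fa}(c)$ with $c\in A$. A subset of $A\setminus\{a,b\}$ d-separates $a$ from $b$ exactly when it separates them in this graph (Lauritzen et al., 1990).

Since $S\cap A$ is not a separator, the moral graph has a path from $a$ to $b$ that avoids $S$. Let
$$a=u_0,\ u_1,\ \dots,\ u_\ell=b$$
be a shortest one. All its vertices are continuous. For $1\le i\le\ell$, choose $c_i\in A$ with $u_{i-1},u_i\in\mathrm{fa}(c_i)$. The $c_i$ are distinct, since otherwise the path could be shortened. Put $\mathcal C=\{c_1,\dots,c_\ell\}$.

**Step 2: Parity functions.** For continuous $v$, put $\sigma_v=v^2-\frac13$. For discrete $v$, let $\sigma_v$ be any nonzero function of $v$ with sum zero.

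Let each vertex of $A\setminus\{a,b\}$ select one of its children in $A$. For $v\in A$, define
$$m_v=\sigma_v\prod_{v'\text{ selects }v}\sigma_{v'}.$$
This is a smooth function of $\mathrm{fa}(v)$ with $\int m_v\,dv=0$. Each vertex other than $a$ and $b$ selects exactly once, so
$$\sigma_a\prod_{v\in A}m_v=\sigma_b\prod_{v\in A\setminus\{b\}}\sigma_v^2.\tag{3}$$

**Step 3: The perturbation.** Fix $\theta\in(0,1)$ with $\int_0^\theta\varphi\ne0$, and put $\beta=4\ell(r+1)+4$. At each stage $j\ge1$, define frequencies and amplitudes by
$$k_\ell=2^j,\qquad k_{i-1}=k_i^{\beta},\qquad\eta_i=k_{i-1}^{-r-1/4}\qquad(1\le i\le\ell).$$
For $i<\ell$, let $\chi^{(i)}$ be a carrier of frequency $k_i$ in the variable $u_i$. All carriers at all stages are independent. At the end of the chain, use the deterministic function
$$\chi^{(\ell)}(b)=\varphi\big(k_\ell(b-\tfrac12)+\theta\big).$$
The stage-$j$ increment of the mechanism of $c_i$ is
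$$\delta_i=\eta_i\,\chi^{(i-1)}(u_{i-1})\,\chi^{(i)}(u_i)\,m_{c_i}.$$

This increment integrates to zero over $c_i$. If $c_i\in\{u_{i-1},u_i\}$, the reason is that every $\chi^{(\cdot)}$ is orthogonal to quadratics. Otherwise, the reason is that $\int\sigma_{c_i}=0$. Also,
$$\|\delta_i\|_{C^r}\le C\eta_ik_{i-1}^r\le C2^{-j}.$$

The perturbation $H$ adds the increments of all stages to each $p_{c_i}$. It also adds $\lambda m_v$ to $p_v$ for each $v\in A\setminus\mathcal C$, where $\lambda$ is an independent uniform variable on $[0,1]$. The series converge uniformly in $C^r$. Thus $H$ is a continuous function of $\lambda$ and the signs, and it has compact support.

Fix $p\in\mathcal A$ and put $\tilde p=p+H$. At stage $j$, let $\Sigma=\eta_1\cdots\eta_\ell/k_\ell$ and
$$T_j(f)=\frac1\Sigma\int\sigma_a\,\chi^{(0)}(a)\,\big(g(b)-f(S)\big)\prod_v\tilde p_v.$$
With the defect computed under $\tilde p$, we have $|T_j(f)|\le C\Sigma^{-1}\operatorname{def}_a(g-f)$. We will show that, almost surely, $T_j(f)$ tends to a nonzero constant uniformly over $|f|\le M$. Taking one large $j$ then gives $\Gamma_M(\tilde p)>0$, as required.

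Write $\tilde p_{c_i}=\delta_i+R_i$. The remainders $R_i$ are independent of the stage-$j$ signs and satisfy $\|R_i\|_{C^r}\le C$. Expanding the product splits $T_j(f)$ into $2^\ell$ terms.

**Step 4: Terms containing a remainder tend to zero.** Consider such a term, and let $i$ be the first index at which it contains $R_i$.

The carrier $\chi^{(i-1)}$ occurs in this term exactly once. It comes from $\delta_{i-1}$ if $i>1$, and from the definition of $T_j$ if $i=1$. The factor $g(b)-f(S)$ does not involve $u_{i-1}$.

Let $F$ be the product of all remaining factors in the integrand, viewed as a function of $u_{i-1}$. It is independent of the signs of $\chi^{(i-1)}$. The other stage-$j$ carriers are bounded and do not involve $u_{i-1}$, so $\|F\|_{C^r}\le C\eta_1\cdots\eta_{i-1}$. Uniformly over $|f|\le M$, the absolute value of the term is at most
$$\frac{1+M}\Sigma\int\Big|\int\chi^{(i-1)}F\,du_{i-1}\Big|\,d(V\setminus u_{i-1}).$$
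By Lemma 1, the expectation of this bound is at most
$$\frac C\Sigma\,\eta_1\cdots\eta_{i-1}\,k_{i-1}^{-r-1/2}=\frac{C\,k_{i-1}^{-1/4}\,k_\ell}{\eta_{i+1}\cdots\eta_\ell}\le C\,k_{i-1}^{-1/4}\,k_i^{\ell(r+1)}=\frac C{k_i}\le C2^{-j}.$$
These expectations are summable in $j$. Hence the term tends to zero almost surely, uniformly in $f$.

**Step 5: The complete term has a nonzero limit.** The only term left is
$$k_\ell\int\chi^{(\ell)}(b)\,\big(g(b)-f(S)\big)\prod_{i<\ell}\chi^{(i)}(u_i)^2\;\sigma_a\prod_{v\in\mathcal C}m_v\prod_{v\notin\mathcal C}\tilde p_v.$$
For $F\in C^1[0,1]$, a change of variables gives
$$k_\ell\int\chi^{(\ell)}F\,db=O\Big(\frac{\|F'\|_\infty}{k_\ell}\Big),\qquad k_\ell\int\chi^{(\ell)}gF\,db=F(\tfrac12)\int_0^\theta\varphi+O\Big(\frac{\|F'\|_\infty}{k_\ell}\Big).$$

Since $f(S)$ does not involve $b$, the first estimate shows that the part containing $f$ tends to zero uniformly.

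In the part containing $g$, the mechanisms outside $A$ integrate to one. Lemma 1 lets us replace each $(\chi^{(i)})^2$ by $1$ with error $O(1/k_i)$, because $k_\ell\int|\chi^{(\ell)}|$ is bounded. By the second estimate, the limit is $\Lambda(\lambda)\int_0^\theta\varphi$, where
$$\Lambda(\lambda)=\int\Big[\sigma_a\prod_{v\in\mathcal C}m_v\prod_{v\in A\setminus\mathcal C}(p_v+\lambda m_v)\Big]_{b=1/2}d(A\setminus b).$$
This is a polynomial in $\lambda$. By (3), its coefficient of degree $|A\setminus\mathcal C|$ is
$$\sigma_b(\tfrac12)\prod_{v\in A\setminus\{b\}}\int\sigma_v^2\ne0.$$
Thus $\Lambda(\lambda)\ne0$ almost surely. This completes the proof for continuous $b$.

**Binary childless $b$.** Here $b$ lies in no family but its own, so $c_\ell=b$. Take $\chi^{(\ell)}=1$ and omit the factor $1/k_\ell$ from $\Sigma$. The increment $\delta_\ell$ sums to zero over $b$, and the bounds of Step 4 still hold.

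In Step 5, the part containing $f$ is exactly zero, because it depends on $b$ only through $\sigma_b$. The part containing $g$ tends to $\Lambda(\lambda)$, now evaluated at $b=0$. Since $\sigma_b(0)\ne0$, the conclusion is the same. ∎

## C Proofs of Theorem 2 and Corollary 1

### C.1 Proof of Theorem 2

Write $\pi=p_t(1\mid\mathrm{pa}(t))$ and $Q=\prod_{v\ne t}p_v$. For an integrable function $\delta$ of $\mathrm{pa}(t)$, define
$$L_\delta(\psi)=\int\psi\,Q\,(2t-1)\,\delta.$$
For $|\psi|\le1$, we have
$$\mathbb E^q\psi=\mathbb E\psi+L_{q-\pi}(\psi),\qquad|\mathbb E\psi|\le\operatorname{def}_w(\psi),\qquad|L_\delta(\psi)|\le C\|\delta\|_{L^1}.\tag{4}$$

Fix a smooth $\delta$ and put
$$\kappa_\delta(p)=\inf_{N\in\mathbb N}\ \sup_\psi\Big(|L_\delta(\psi)|-N\operatorname{def}_w(\psi)\Big),$$
where $\psi$ ranges over functions of $V\setminus\{w\}$ with $|\psi|\le1$. This is nonnegative. It is an infimum of continuous functions of $p$, so it is Borel.

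We claim that $\{\kappa_\delta>0\}$ is shy. Fix $p\in\mathcal A$ and replace $\pi$ by $\pi+h(w)\delta$, with $h$ as in (2). This perturbation has compact support and does not change $L_\delta$. The perturbed joint density is $F_0+hF_1$, where
$$F_0=Qp_t,\qquad F_1=Q(2t-1)\delta.$$
For each value of $V\setminus\{w\}$, view these as functions of $w$ and form $J_k$ as in Lemma 2. Multiplying its definition by $\psi$ and integrating gives, under the perturbed tuple,
$$|L_\delta(\psi)|\le C\rho^{-1}k^s\operatorname{def}_w(\psi)+\int|J_k|\,d(V\setminus w).$$
The last integral does not depend on $\psi$. Its expectation is $O(k^{s-r-1/2})$, which is summable over powers of two. It therefore tends to zero almost surely. This gives $\kappa_\delta=0$ almost surely and proves the claim.

Take a countable family of smooth functions $\delta$ that is dense in $L^1$. For almost every model, $\kappa_\delta=0$ for all of them. Given $q$ and $\eta>0$, choose $\delta$ in this family close enough to $q-\pi$. By (4), there is $N$ such that
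$$|\mathbb E^q\psi|\le\eta+N\operatorname{def}_w(\psi)\quad\text{for all admissible }\psi.$$
Hence $\omega_q(\epsilon)=\sup\{|\mathbb E^q\psi|:|\psi|\le1,\ \operatorname{def}_w(\psi)\le\epsilon\}$ tends to zero with $\epsilon$. Only $p_t$ was perturbed, which proves the last assertion. ∎

### C.2 Proof of Corollary 1

**Lemma 3.** *Under Assumption 1, with $w\in\mathrm{pa}(t)$, every back-door set is a back-door representation. Every back-door representation is a valid adjustment and satisfies $w\perp y\mid z,t$.*

*Proof.* Under $\mathbb P^\tau$, the variables other than $t$ are Markov with respect to $\mathcal G$ with $t$ deleted. Suppose some $v\in\mathrm{pa}(t)\setminus Z$ were d-connected to $y$ given $Z$ in that graph. Prefixing the path with $t\leftarrow v$ would give an open back-door path. This proves the first claim.

On the event $t=\tau$, the law $\mathbb P$ is $\mathbb P^\tau$ reweighted by a positive function of $\mathrm{pa}(t)$. For a back-door representation, it follows that
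$$\mathbb P(y\in\cdot\mid z,\mathrm{pa}(t),t=\tau)=\mathbb P^\tau(y\in\cdot\mid z,\mathrm{pa}(t))=\mathbb P^\tau(y\in\cdot\mid z).$$
This gives invariance. It also gives validity, because $z$ has the same law under $\mathbb P$ and $\mathbb P^\tau$. ∎

Now fix a model satisfying the conclusion of Theorem 2. Let $z$ have kernel $\mathsf K$. For sets $Y$ and $E$, put $\mu(z)=\mathbb P(y\in Y\mid z,t=\tau)$ and
$$\psi=\mathbb 1\{t=\tau\}\int_E\big(\mathbb 1\{y\in Y\}-\mu(z)\big)\,\mathsf K\big(dz\mid V\setminus\{w,t,y\}\big).$$
This is a function of $V\setminus\{w\}$ with $|\psi|\le1$. By the tower property, Pinsker's inequality and Jensen's inequality,
$$\operatorname{def}_w(\psi)\le\mathbb E\big|\mathbb P(y\in Y\mid w,z,t)-\mathbb P(y\in Y\mid z,t)\big|\le\sqrt{I(w;y\mid z,t)/2}.$$

(a) One direction is Lemma 3. Conversely, if $w\perp y\mid z,t$, then $\operatorname{def}_w(\psi)=0$. Apply Theorem 2 to the rule that assigns $t=\tau$ exactly when $\mathrm{pa}(t)$ lies in a given set $B$. This yields
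$$\mathbb E^\tau\Big[\mathbb 1\{\mathrm{pa}(t)\in B,\ z\in E\}\big(\mathbb 1\{y\in Y\}-\mu(z)\big)\Big]=0.$$
As $B$ and $E$ are arbitrary, $\mathbb P^\tau(y\in Y\mid z,\mathrm{pa}(t))=\mu(z)$. Thus $z$ is back-door.

(b) Let $E$ be the whole space. Then $\mathbb E^\tau\psi=\mathbb P^\tau(y\in Y)-\mathbb E\mu(z)$, and Theorem 2 gives the bound.

(c) Apply Theorem 2, with $q=\tau$, to a multiple of $\mathbb 1\{t=\tau\}(y-f(x))$. The intervention does not change the law of $x$. ∎

## D Proof of Theorem 3

The zero set of a nonzero continuous polynomial on $\mathcal A$ is shy. Indeed, choose a direction on which its leading homogeneous part is nonzero. Every line in that direction meets the zero set finitely often, so a uniform multiple of that direction serves as $H$.

Let $\psi_1,\dots,\psi_m$ be a basis of $\Psi$. Define the $k\times m$ matrix
$$N(p)_{ji}=\int\mathbb 1\{W=j\}\,\psi_i\prod_vp_v.$$
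Its entries are polynomials in $p$. For $\psi=\sum_i\theta_i\psi_i$, the condition $\mathbb E[\psi\mid W]=0$ reads $N(p)\theta=0$. Let $R$ be the largest rank of $N$ on $\mathcal A$. It is attained almost everywhere, because some $R\times R$ minor is a nonzero polynomial.

If $R=m$, then almost everywhere the only solution is $\theta=0$, and we are done. Otherwise $R<m\le k$, so some row can be deleted without lowering the largest rank.

Relabelling the values of a variable in $W$ is a bijection of $\mathcal A$. It permutes the rows of $N$, because the $\psi_i$ do not involve $W$. These relabellings act transitively on the rows. Hence *any* row can be deleted without lowering the largest rank. For almost every model, all $k$ matrices obtained by deleting one row therefore have rank $R$.

Fix such a model, a rule $q$ and a value $j$. Replace the propensity by $q$ on the event $W=j$ only. This changes only row $j$, which becomes
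$$\big(\mathbb E^q[\mathbb 1\{W=j\}\psi_i]\big)_{i\le m}.$$
The new matrix has rank at most $R$, since $q$ is an $L^1$ limit of smooth functions. The other rows already have rank $R$, so they span the new row. Thus $N(p)\theta=0$ implies $\mathbb E^q[\mathbb 1\{W=j\}\psi]=0$. Summing over $j$ gives $\mathbb E^q\psi=0$.

No step changes a mechanism whose family avoids $W$, so such mechanisms may be held fixed throughout. ∎

## E Proof of Proposition 1

**(a)** Take the edges $w\to x$, $w\to t$, $t\to y$ and $t\leftarrow u\to y$, with $u$ hidden. Let $x$ have $D$ values, and use their indicators as basis functions. Choose a model in which:

- the propensity does not depend on $w$;
- $\mathbb E[y\mid t=1]\ne\mathbb E^1y$;
- the $k\times D$ matrix $\mathbb P(x\mid w)$ has rank $k$.

The constant $f=\mathbb E[y\mid t=1]$ solves (1) for $\tau=1$ and is biased. The linear system has full row rank. Hence every nearby model has a nearby solution, which is also biased.

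**(b)** Take the edges $w\to t$, $x\to t$, $x\to y$ and $t\to y$, with $x$ discrete and $y$ binary. Put $\mu_\tau(x)=\mathbb P(y=1\mid x,t=\tau)$. For each $\tau$, let $(g_{\tau i})_i$ be a basis of the span in $L^1[0,1]$ of the functions $w\mapsto\mathbb P(e=j\mid w,t=\tau)$.

To each value $x$, attach a vector $\mathbf v(x)$. Its coordinates are
$$\big(\mu_\tau(x)-\tfrac12\big)\int g_{\tau i}(w)\,\mathbb P(t=\tau\mid w,x)\,p_w(w)\,dw$$
for all $\tau$ and $i$, followed by $\mu_1(x)-\mu_0(x)$.

For uniform $w$, the attainable vectors span the whole space. To see this, set one of $\mu_0,\mu_1$ to $\frac12$ and the other to $\frac34$, and vary the propensity. By linear independence, the integrals for the second arm then range over an open set. Also, replacing $\mu$ by $1-\mu$ negates the vector.

We can therefore choose a model whose vectors are a basis together with its negatives. The origin is interior to their convex hull, and this persists in a neighbourhood of the model. Throughout that neighbourhood, there are weights $0\le\lambda(x)\le\mathbb P(x)$ with
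$$\sum_x\lambda(x)\mathbf v(x)=(0,\dots,0,c),\qquad c>0.$$

Let $z$ be a new symbol $*$ with probability $\lambda(x)/\mathbb P(x)$, and let $z=x$ otherwise. The vanishing coordinates give $\mathbb P(y=1\mid z=*,t,e)=\frac12$. Also, $e\perp y\mid x,t$. Together these give $e\perp y\mid z,t$. Adjustment for $z$ assigns zero effect to the stratum $*$, so it returns $\mathrm{ATE}-c$.

**(c)** Let $x=(x_1,x_2,x_3)$ be continuous, let $y$ be binary, and let $u\in\{-1,1\}$ be hidden. Take the edges $w\to x_3$ and $t\to y$, and make $x_1,x_2,x_3,u$ parents of both $t$ and $y$. With $\mu_\tau$ as in part (b), put $z=(\mu_0(x),\mu_1(x))$. Since $w\perp y\mid x,t$, we have $w\perp y\mid z,t$ in every model.

Consider a reference model in which $w,x_1,x_2,u$ are uniform, the density of $x_3$ given $w$ is $1+(w-\frac12)(x_3-\frac12)$, and $u$ has no effect. Set
$$\mathbb P(t=1\mid x)=\frac{1+2x_3}4,\qquad\mu_0=\frac{1+x_1}8,\qquad\mu_1=\frac{5+x_2}8.$$
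Then $\mathbb E[y\mid z,w]=\mu_0+(\mu_1-\mu_0)(1+2\,\mathbb E[x_3\mid w])/4$ depends on $w$.

At this model, the map $x\mapsto(z,x_3)$ is affine and injective. It varies continuously in $C^1$ with the model. By change of variables and Scheffé's lemma, the law of $(w,z,y)$ is continuous in total variation at the reference model. Conditional independence is preserved by total variation limits (Lauritzen, 2024). Hence $w\not\perp y\mid z$ throughout a neighbourhood.

Within this neighbourhood, add $\eta u$ to the conditional probabilities of both $t=1$ and $y=1$, for a small $\eta>0$. The ATE is unchanged, while $\mu_1$ strictly increases and $\mu_0$ strictly decreases. The adjusted value $\mathbb E[\mu_1-\mu_0]$ is therefore biased. The bias is continuous in the model, so it persists on an open set. ∎

## F Proof of Theorem 4

**Sampling error.** Condition on $h$ and on the functions $\phi_j$. Fix $\tau$, and let $\phi$ be $y$ or one of the $\phi_j$. Consider the $K$ moments $\mathbb E[\mathbb 1\{e=e',t=\tau\}\phi]$, indexed by the bins $e'$.

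The $\ell_1$ error of their empirical versions has expectation at most
$$\sum_{e'}\sqrt{\mathbb P(e=e')/n}\le\sqrt{K/n}.$$
Changing one sample changes this error by at most $2/n$. By McDiarmid's inequality, it exceeds $\epsilon$ with probability at most $\alpha/(12D)$. By Hoeffding's inequality, the empirical mean of $\phi_j$ is off by more than $\epsilon$ with probability at most $2\alpha/(12D)$.

The total failure probability is at most $(4D+2)\alpha/(12D)\le\alpha/2$. Outside this event, for all $f\in\mathcal F$:

- the objective in Step 2 is within $2M\epsilon$ of its population value;
- the empirical mean of $f$ is within $M\epsilon$ of $\mathbb Ef$.

**Part (b).** Suppose $f$ is within $M\epsilon$ in $L^1(\mathbb P)$ of a solution of (1). Its population objective is then at most $M\epsilon$. Its empirical objective is at most $3M\epsilon$, so the algorithm does not abstain.

**From bins to the defect.** Define
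$$(F_0,F_1)=\begin{cases}(\nu_\zeta\pi_\zeta,\ \nu_\zeta)&\text{if }\tau=1,\\(\nu_\zeta-\nu_\zeta\pi_\zeta,\ -\nu_\zeta)&\text{if }\tau=0,\end{cases}$$
and
$$R_f(w)=\mathbb E_\zeta\Big[\big(y_\tau-f(x)\big)\big(F_0(w)+h(w)F_1(w)\big)\Big].$$
The population objective is $\sum_e|\int_eR_f|$. The function $R_f$ is Lipschitz with constant $CML$. For an accepted $\hat f_\tau$, it follows that
$$\int|R_{\hat f_\tau}|\le5M\epsilon+\frac{CML}K\le CML\epsilon,\tag{5}$$
where we used $L\ge1$ and $1/K\le\sqrt{K/n}$.

**From the defect to the bias.** For each $\zeta$, form $J_k$ as in Lemma 2. Note that $\int F_1=\pm1$, with a sign that depends only on $\tau$. Multiply the definition of $J_k$ by $y_\tau-f(x)$ and average over $\zeta$. For every $f$ with $|f|\le M$, this gives
$$\big|\mathbb E[y_\tau-f(x)]\big|\le C\rho^{-1}k^s\int|R_f|+2M\,\mathbb E_\zeta|J_k|.\tag{6}$$

By Lemma 2 and Minkowski's inequality, $\mathbb E_\zeta|J_k|$ has sub-Gaussian norm at most $C\rho^{-1}Lk^{s-r-1/2}$. For a fixed $k$, with probability at least $1-\alpha/2$ over $h$, both arms therefore satisfy
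$$\mathbb E_\zeta|J_k|\le C\rho^{-1}L\sqrt{\log(2/\alpha)}\;k^{s-r-1/2}.\tag{7}$$
This event does not involve $f$, so the learned functions $\phi_j$ may depend on $h$.

**Part (a).** If $\epsilon>1$, the claim is trivial because the error is at most $2M+1$. Otherwise, choose a power of two $k$ within a factor of two of $\epsilon^{-2/(2r+1)}$. Then both $k^s\epsilon$ and $k^{s-r-1/2}$ are at most $C\epsilon^\gamma$. Substituting (5) and (7) into (6) gives
$$\big|\mathbb Ey_\tau-\mathbb E\hat f_\tau(x)\big|\le C\,\frac{ML}\rho\sqrt{\log(2/\alpha)}\;\epsilon^\gamma.$$
Add the error $M\epsilon$ of each empirical mean, and sum over the two arms. ∎
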